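# Necessary and Sufficient Conditions for Almost-Sure Convergence of Stochastic Sequential Quadratic Optimization with Nonlinear Inequality and Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic sequential quadratic optimization algorithm of Curtis, Robinson, and Zhou is analyzed. Its step sizes are scaled by a sequence $\{\beta_k\}$, and its gradient estimates have mean squared errors bounded by $\{\rho_k\}$. The known convergence guarantee is a limit inferior in expectation, requires $\rho_k=O(\beta_k^2)$, and is conditioned on favorable behavior of a merit parameter. Here, for nonincreasing $\{\rho_k\}$ and under a Mangasarian–Fromovitz-type condition, the stationarity measure is proved to converge to zero almost surely in every instance if and only if
$$\sum_k\beta_k\rho_k<\infty\qquad\text{and}\qquad\sum_k\frac{\beta_k}{\sqrt{1+\rho_1+\dots+\rho_k}}=\infty .$$
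Nothing is assumed about the merit parameter, which may vanish. A second exact criterion is obtained for bounded runs on problems with the Sard property. It is also shown that the variance need not vanish if the quadratic terms in the subproblems grow.

## 1 Introduction

We determine the step size and variance sequences for which the stochastic sequential quadratic optimization (SQP) algorithm of Curtis, Robinson, and Zhou [7] converges almost surely. The algorithm minimizes an expectation subject to deterministic nonlinear inequality and equality constraints, using only stochastic estimates of the objective gradient.

The algorithm extends the method of [3] for equality constraints. Its analysis faces two obstacles. First, inequality constraints bias the search directions even when the gradient estimates are unbiased. Second, the guaranteed step size is proportional to a merit parameter, which a single poor estimate can reduce permanently.

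The main theorem of [7] handles the first obstacle by requiring $\rho_k=O(\beta_k^2)$. It handles the second by conditioning on an event $\mathcal E$ on which the merit parameter settles at a sufficiently small positive value. For constant $\beta_k=\beta$, it bounds the long-run expected average of a stationarity measure by $O(\beta)$. For $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, it shows that the expected measure has limit inferior zero.

Almost-sure convergence was later proved for the equality constrained method in [5]. For inequality constraints, stronger guarantees have come from other algorithms. The methods of [16, 10] converge almost surely when the accuracy of the estimates is controlled adaptively. The method of [6] has high-probability complexity bounds, assuming bounded gradient estimates so that its merit parameter stays away from zero. Gratton and Toint [12] dispense with the merit function and obtain complexity bounds under a root-mean-square condition on the errors. Gao, Ng, Mahoney, and Na [11] remove the bias by gradient momentum and prove almost-sure convergence with one sample per iteration. Momentum penalty methods [15] attain, up to logarithms, the $\epsilon^{-4}$ sample complexity that is optimal without constraints [1]. A vanishing merit parameter is treated for equality constraints in [17], where the guarantee in that case concerns feasibility only.

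These guarantees are sufficient conditions. To our knowledge, the sequences for which the algorithm of [7] converges have not been characterized, and the algorithm has not been shown to approach Karush–Kuhn–Tucker (KKT) points when its merit parameter vanishes.

### 1.1 Contributions

Let $S_k:=1+\rho_1+\dots+\rho_k$, and consider the conditions
$$\sum_k\beta_k/\sqrt{S_k}=\infty,\tag{D}$$
$$\sum_k\beta_k\rho_k<\infty,\tag{S}$$
$$\rho_k\to0\quad\text{and}\quad\sum_k\beta_k^2\rho_k<\infty.\tag{S$'$}$$

Our main result, Theorem 3, concerns the unmodified algorithm and nonincreasing $\{\rho_k\}$. On runs that satisfy a constraint qualification, the stationarity measure converges to zero almost surely in every instance if and only if (D) and (S) hold. For problems with the Sard property, and bounded runs whose step sizes are comparable to the smallest allowed, the exact criterion is (D) and (S′). Sufficiency uses neither the event $\mathcal E$, nor unbiasedness, nor bounded gradient estimates. Necessity holds even for unbiased estimates and at most three variables.

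For $\beta_k\propto k^{-b}$ and $\rho_k\propto k^{-q}$ with $b,q\ge0$, which corresponds to batches of size $k^q$, the comparison is as follows.

| Result | Exponents | Batch growth | Conclusion |
|---|---|---|---|
| [7] | $\frac12<b\le1,\ q\ge2b$ | $q>1$ | limit inferior in expectation, given $\mathcal E$ |
| Theorem 3(a) | exactly $b\le1,\ q\ge2b-1,\ q>1-b$ | $q>\frac13$ | almost-sure limit |
| Theorem 3(b) | exactly $b\le1,\ q\ge2b-1,\ q>\max\{0,1-2b\}$ | $q>0$ | almost-sure limit |

Two further results accompany the characterization. Theorem 1 contains the main theorem of [7] under that theorem's own hypotheses and improves its $O(\beta)$ bound to $O(\beta^2)$. Theorem 4 shows that, if the subproblem matrices grow, the same algorithm converges with one sample per iteration and without the momentum used in [11]. We do not claim a new sample complexity exponent.

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $t_+:=\max\{t,0\}$. Minima of vectors are componentwise. We write $J(x):=\nabla c(x)^T$, and $f_k,\nabla f_k,c_k,J_k$ for values at the iterate $x_k$. Random variables and their realizations share the same symbols.

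The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the constants in the hypotheses, on $f(x_1)$, and on the scalar inputs of the algorithm.

### 1.3 Organization

Section 2 gives the problem and the assumptions, and Section 3 recalls the algorithm. Section 4 contains the results and their proofs. Section 5 concludes.

## 2 Setting

As in [7], the problem is
$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Nonlinear inequalities are included through slack variables. A point $x$ is a KKT point if $c(x)=0$ and $\min\{x,\nabla f(x)+J(x)^Ty\}=0$ for some $y$.

**Assumption 1.** The iterates lie in an open convex set $\mathcal X$ on which $f\ge f_{\inf}$, $\|\nabla f\|\le\kappa_{\nabla f}$, $c$ and $J$ are bounded, and $J$ has full row rank. On $\mathcal X$, $\nabla f$ is $L$-Lipschitz and $J$ is $\Gamma$-Lipschitz, where $L,\Gamma>0$.

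Let $g_k$ be the gradient estimate and $e_k:=g_k-\nabla f_k$ its error. Let $\mathbb E_k$ denote expectation given the history before $g_k$ is drawn. If the algorithm terminates, we freeze $x_k$ and set $e_k=0$ from then on.

**Assumption 2.** For a deterministic positive sequence $\{\rho_k\}$, one has $\mathbb E_k\|e_k\|^2\le\rho_k$.

The next two assumptions concern inputs that define the subproblems.

**Assumption 3.** The symmetric matrices $H_k$ satisfy $\zeta I\preceq H_k\preceq\kappa_HI$, where $\zeta>0$.

**Assumption 4.** The regularization parameters satisfy $0<\underline\mu\le\mu_k\le\bar\mu$.

Assumptions 1–3 are those of [7] without unbiasedness. Assumption 4 holds for the choice of $\mu_k$ in the experiments of [7].

Our constraint qualification is a quantitative form of Robinson's condition [19]. For $r>0$, call a point $x\ge0$ *$r$-regular* if
$$\{J(x)s:\ x+s\ge0,\ \|s\|\le1\}\supseteq\{b\in\mathbb R^m:\ \|b\|\le r\}.$$
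Let $\mathcal R$ be the event that the run is infinite and, for some run-dependent $r>0$, all but finitely many iterates are $r$-regular. This event involves only the constraints at the points visited.

To relate it to a familiar condition, suppose that the Mangasarian–Fromovitz condition holds at a possibly infeasible $\bar x\ge0$. That is, $J(\bar x)$ has full row rank, and $J(\bar x)\bar s=0$ and $\bar x+\bar s>0$ for some $\bar s$. We may take $\|\bar s\|\le\frac12$. The choice $s=\bar s+J(x)^+(b-J(x)\bar s)$, with $J(x)^+$ the pseudoinverse, shows that all nearby $x\ge0$ are $r$-regular for a common $r$. Hence $\mathcal R$ contains every bounded infinite run whose cluster points satisfy this condition.

Finally, a problem has the *Sard property* if the set of values of $f$ at KKT points has empty interior. Each such value is a critical value of $(x,y)\mapsto f(x)+y^Tc(x)$ with $x$ restricted to a coordinate subspace. By Sard's theorem and its semialgebraic version, the property holds if $f$ and $c$ are of class $C^{n+m}$ or are semialgebraic.

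## 3 Algorithm

We restate Algorithm 1 of [7]. Its inputs are $x_1\ge0$; $\tau_0,\xi_0,\theta>0$; $\sigma,\eta,\epsilon_\tau,\epsilon_\xi\in(0,1)$; $L$ and $\Gamma$; $\{\mu_k\}$ and $\{H_k\}$; and a deterministic sequence $\{\beta_k\}\subset(0,1]$. Iteration $k$ has four steps.

**Step 1.** Set $v_k=u_k+J_k^Tw_k$, where $(u_k,w_k)$ solves
$$\min_{u,w}\ \tfrac12\|c_k+J_kJ_k^Tw\|^2+\tfrac12\mu_k\|u\|^2\quad\text{s.t.}\quad J_ku=0,\quad x_k+u+J_k^Tw\ge0.\tag{1}$$
If $c_k\ne0$ and $v_k=0$, stop at an infeasible stationary point. Otherwise set $\Delta_k:=\|c_k\|-\|c_k+J_kv_k\|$.

**Step 2.** Draw $g_k$, and let $d_k$ solve
$$\min_d\ g_k^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad J_kd=J_kv_k,\quad x_k+d\ge0.\tag{2}$$

**Step 3.** Set
$$\tau_k^{\rm trial}=\frac{(1-\sigma)\Delta_k}{g_k^Td_k+\frac12d_k^TH_kd_k}$$
if the denominator is positive, and $\tau_k^{\rm trial}=\infty$ otherwise. Keep $\tau_k=\tau_{k-1}$ if $\tau_{k-1}\le\tau_k^{\rm trial}$. Otherwise set $\tau_k=\min\{(1-\epsilon_\tau)\tau_{k-1},\tau_k^{\rm trial}\}$.

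Let $\Delta l_k:=\Delta_k-\tau_kg_k^Td_k$. Update $\xi_k$ by the same rule, using $\epsilon_\xi$ and the trial value $\Delta l_k/(\tau_k\|d_k\|^2)$, read as $\infty$ if $d_k=0$.

**Step 4.** Define
$$\alpha_k^{\min}:=\frac{2(1-\eta)\beta_k\xi_k\tau_k}{\tau_kL+\Gamma},$$
$$\varphi_k(\alpha):=(\eta-1)\alpha\beta_k\Delta l_k+\|c_k+\alpha J_kd_k\|-\|c_k\|+\alpha\Delta_k+\tfrac12(\tau_kL+\Gamma)\alpha^2\|d_k\|^2.$$
Choose any $\alpha_k\in[\alpha_k^{\min},\min\{1,\alpha_k^{\min}+\theta\beta_k\}]$ with $\varphi_k(\alpha_k)\le0$, and set $x_{k+1}=x_k+\alpha_kd_k$.

As in [7], the inputs must give $\alpha_k^{\min}\le1$. When $d_k=0$ the step size has no effect, and we take $\alpha_k=\alpha_k^{\min}$.

Let $d_k^{\rm true}$ solve (2) with $\nabla f_k$ in place of $g_k$. The stationarity measure of [7] is
$$\chi_k:=\|d_k^{\rm true}\|^2+\Delta_k.$$
We use the following facts from [7, Sections 4.2–4.3]. They hold in every run, and their proofs do not use $\kappa_H$.

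**Lemma 1.** *Under Assumptions 1 and 3, the following hold in each iteration.*

*(a) The iteration is well defined, $x_k\ge0$, $\Delta_k\ge0$, and $\varphi_k(\alpha_k^{\min})\le0$. Also, $0<\tau_k\le\tau_{k-1}$ and $\min\{\xi_0,\frac12\zeta(1-\epsilon_\xi)\}\le\xi_k\le\xi_{k-1}$.*

*(b) $\Delta l_k\ge\frac12\tau_k\zeta\|d_k\|^2+\sigma\Delta_k$.*

*(c) $\|d_k-d_k^{\rm true}\|\le\zeta^{-1}\|e_k\|$.*

Parts (a) and (c) give, respectively,
$$\beta_k\tau_k/C\le\alpha_k^{\min}\le C\beta_k\tau_k,\qquad\alpha_k\le C\beta_k,\tag{3}$$
$$\chi_k\le2\|d_k\|^2+2\zeta^{-2}\|e_k\|^2+\Delta_k.\tag{4}$$

## 4 Analysis

We first relate $\chi_k$ to a Lipschitz continuous KKT residual. We then construct a potential function whose weight on the objective stays positive when the merit parameter vanishes. This yields the convergence guarantees, after which we prove that their conditions are necessary. The section ends with the case of growing matrices $H_k$.

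### 4.1 Subproblems and Stationarity Measures

Our first lemma describes the subproblems at a regular iterate.

**Lemma 2.** *Suppose that Assumptions 1 and 4 hold and $x_k$ is $r$-regular.*

*(a) $\|c_k\|+\|v_k\|\le C\Delta_k$.*

*(b) Let $d$ solve (2) with any $g$ and $H\succ0$ in place of $g_k$ and $H_k$, and let $y$ be a multiplier of the equality constraints. Then*
$$g^Td+\tfrac12d^THd\le(\|g\|+\|H\|\|v_k\|)\|v_k\|.$$
*If $\|J_kv_k\|\le r/2$, then also $\|y\|\le\frac2r\|g+Hd\|(1+\|d\|)$.*

*Proof.* (a) Fix $\lambda>0$ with $\lambda\sup_{\mathcal X}\|c\|\le r$ and $\lambda(1+\bar\mu/r^2)\le1$. Regularity and scaling give $s$ with $x_k+s\ge0$, $J_ks=-\lambda c_k$, and $\|s\|\le\lambda\|c_k\|/r$. The orthogonal decomposition of $s$ is feasible for (1), so
$$\|c_k+J_kv_k\|^2+\mu_k\|u_k\|^2\le\big((1-\lambda)^2+\bar\mu\lambda^2/r^2\big)\|c_k\|^2\le(1-\lambda)\|c_k\|^2.$$
Thus $\Delta_k\ge\frac\lambda2\|c_k\|$ and $\|u_k\|\le\|c_k\|/\sqrt{\underline\mu}$. Regularity also implies that the singular values of $J_k$ are at least $r$. Hence $\|J_k^Tw_k\|\le\|J_kv_k\|/r\le2\|c_k\|/r$, which proves (a).

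(b) The first bound holds because $v_k$ is feasible for (2). By optimality, $z:=g+Hd+J_k^Ty$ satisfies $z\ge0$ and $z^T(x_k+d)=0$. Therefore
$$(g+Hd+J_k^Ty)^T(s-d)\ge0\quad\text{whenever }x_k+s\ge0.\tag{5}$$
If $y\ne0$, choose such an $s$ with $\|s\|\le1$ and $J_ks=-ry/\|y\|$. Then (5) gives $(r-\|J_kv_k\|)\|y\|\le\|g+Hd\|(1+\|d\|)$. ∎

Under Assumption 3, it follows that at an $r$-regular iterate
$$g_k^Td_k+\tfrac12d_k^TH_kd_k\le C(1+\|e_k\|)\Delta_k,\qquad\nabla f_k^Td_k^{\rm true}+\tfrac\zeta2\|d_k^{\rm true}\|^2\le C\Delta_k.\tag{6}$$
The second inequality gives $\chi_k\le C$. By Lemma 2(b), there is then a constant $Y$ that bounds the multipliers associated with $d_k^{\rm true}$ whenever $\|J_kv_k\|\le r/2$. Define
$$\mathcal K(x):=\|c(x)\|+\min_{\|y\|\le Y}\big\|\min\{x,\nabla f(x)+J(x)^Ty\}\big\|.$$
This function is continuous on $\mathbb R^n$, and its zeros are KKT points. It is bounded and Lipschitz on $\mathcal X\cap\mathbb R^n_{\ge0}$.

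**Lemma 3.** *Under Assumptions 1–4, if $x_k$ is $r$-regular, then $\mathcal K(x_k)^2\le C\chi_k$ and $\chi_k\le C\mathcal K(x_k)$.*

*Proof.* Write $d=d_k^{\rm true}$. If $\|J_kv_k\|>r/2$, then $\chi_k\ge1/C$ by Lemma 2(a), and the first bound holds because $\mathcal K$ is bounded. Otherwise $\min\{x_k+d,\nabla f_k+H_kd+J_k^Ty\}=0$ for some $\|y\|\le Y$. Hence
$$\mathcal K(x_k)\le\|c_k\|+(1+\kappa_H)\|d\|\le C\sqrt{\chi_k}.$$

For the second bound, let $y$ attain the minimum in $\mathcal K(x_k)$. Put $z=\nabla f_k+J_k^Ty$ and $\hat z=\min\{x_k,z\}$. If $\hat z_i=z_i$, then $z_id_i\ge-|\hat z_i||d_i|$. If not, then $z_i>0$ and $d_i\ge-[x_k]_i=-\hat z_i$, so $z_id_i\ge-z_i\hat z_i$. Consequently,
$$\nabla f_k^Td=z^Td-y^TJ_kv_k\ge-\|\hat z\|(\|d\|+\|z\|)-2Y\|c_k\|\ge-C\mathcal K(x_k).$$
The bound follows from (6) and $\Delta_k\le\|c_k\|$. ∎

### 4.2 General Algorithm Behavior

The results of this subsection hold for arbitrary errors $e_k$. We begin with the merit function used by the algorithm, in the form
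$$\phi_k:=\tau_{k-1}(f_k-f_{\inf})+\|c_k\|\ge0.$$

**Lemma 4.** *Under Assumptions 1 and 3,*
$$\phi_{k+1}\le\phi_k-\tfrac\eta2\alpha_k\Delta l_k+\tfrac{\tau_0}{\eta\zeta}\alpha_k\|e_k\|^2.$$

*Proof.* By $\tau_k\le\tau_{k-1}$, Taylor's theorem, $\varphi_k(\alpha_k)\le0$, and $\beta_k\le1$,
$$\begin{aligned}\phi_{k+1}-\phi_k&\le\alpha_k\tau_k\nabla f_k^Td_k+\|c_k+\alpha_kJ_kd_k\|-\|c_k\|+\tfrac12(\tau_kL+\Gamma)\alpha_k^2\|d_k\|^2\\&=\varphi_k(\alpha_k)+(1-\eta)\alpha_k\beta_k\Delta l_k-\alpha_k\Delta l_k-\alpha_k\tau_ke_k^Td_k\\&\le-\eta\alpha_k\Delta l_k+\alpha_k\tau_k\|e_k\|\|d_k\|.\end{aligned}$$
Now apply $\|e_k\|\|d_k\|\le\frac{\eta\zeta}4\|d_k\|^2+\frac1{\eta\zeta}\|e_k\|^2$ and Lemma 1(b). ∎

If $\tau_k\to0$, then $\phi_k$ loses track of the objective. The next lemma shows that a fixed multiple of $f$ can be added to it. It also limits how fast $\tau_k$ can fall, in terms of
$$M_k:=\Big(1+\sum_{j\le k}\|e_j\|^2\Big)^{1/2}.$$

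**Lemma 5.** *Suppose that Assumptions 1–4 hold, and let $r>0$. There exist $\tau_*,\kappa>0$ such that, with $\Phi_k:=\phi_k+\tau_*(f_k-f_{\inf})$, every $r$-regular iterate satisfies*
$$\Phi_{k+1}\le\Phi_k-\kappa\alpha_k\chi_k+C\alpha_k\min\{\|e_k\|,\|e_k\|^2\},\tag{7}$$
$$\tau_k\ge\min\{\tau_{k-1},1/(CM_k)\}.\tag{8}$$

*Proof.* From $\varphi_k(\alpha_k)\le0$ and Lemmas 1(b) and 2(a),
$$\tfrac\Gamma2\alpha_k\|d_k\|^2\le\Delta l_k+\|J_kv_k\|\le C\Delta l_k.$$
By (6), Young's inequality, and boundedness of $\Delta_k$,
$$\nabla f_k^Td_k\le-\tfrac\zeta2\|d_k\|^2+C(1+\|e_k\|)\Delta_k+\|e_k\|\|d_k\|\le-\tfrac\zeta4\|d_k\|^2+C\Delta_k+C\|e_k\|^2.$$
Insert both bounds into $f_{k+1}-f_k\le\alpha_k\nabla f_k^Td_k+\frac L2\alpha_k^2\|d_k\|^2$ and use (4). For some constant $C_1>0$,
$$f_{k+1}-f_k\le\alpha_k\big(-\tfrac\zeta8\chi_k+C_1\Delta l_k+C\|e_k\|^2\big).$$
Multiply by $\tau_*:=\eta/(2C_1)$ and add the inequality of Lemma 4. The terms in $\Delta l_k$ cancel, which proves (7) for $\|e_k\|\le1$ with $\kappa=\tau_*\zeta/8$.

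If $\|e_k\|>1$, Lipschitz continuity of $f$ and $c$ and Lemma 1(c) give $\Phi_{k+1}-\Phi_k\le C\alpha_k\|d_k\|\le C\alpha_k\|e_k\|$. Since $\chi_k\le C\le C\|e_k\|$, (7) holds again.

Finally, Step 3 gives $\tau_k\ge\min\{\tau_{k-1},(1-\epsilon_\tau)\tau_k^{\rm trial}\}$, and (6) gives $\tau_k^{\rm trial}\ge1/(C(1+\|e_k\|))$. This proves (8). ∎

We now give a convergence criterion for a single run. Call the errors *negligible* if, for each $\epsilon>0$ and all sufficiently large $i$,
$$\sum_{k=i}^j\alpha_k\|e_k\|\le\epsilon\Big(1+\sum_{k=i}^j\alpha_k\Big)\quad\text{for all }j\ge i.\tag{9}$$
The use of the Sard property below follows a standard argument in stochastic approximation [2, 9].

**Lemma 6.** *Suppose that Assumptions 1–4 hold. Consider a run in $\mathcal R$ with $\sum\alpha_k=\infty$ in which either*

*(i) $\sum\alpha_k\|e_k\|^2<\infty$, or*

*(ii) the errors are negligible, $\{x_k\}$ is bounded, and the Sard property holds.*

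*Then $\chi_k\to0$, $\mathcal K(x_k)\to0$, and $\{f_k\}$ converges.*

*Proof.* We first show that $\{\Phi_k\}$ converges. In case (i), this follows from (7) and $\Phi_k\ge0$. In that case (9) holds as well, by the Cauchy–Schwarz inequality.

In case (ii), let $\Phi_\infty(x):=(\lim_k\tau_k+\tau_*)(f(x)-f_{\inf})+\|c(x)\|$. Then $\{\Phi_k\}$ is bounded and $\Phi_k-\Phi_\infty(x_k)\to0$. Let $\mathcal Z$ be the compact set of cluster points at which $\mathcal K$ vanishes. The set $\Phi_\infty(\mathcal Z)$ is compact and has empty interior.

Suppose that $\{\Phi_k\}$ does not converge. Then some interval $[\Phi',\Phi'']$ with $\liminf\Phi_k<\Phi'<\Phi''<\limsup\Phi_k$ is disjoint from $\Phi_\infty(\mathcal Z)$. By Lemma 3 and compactness, there is $\delta>0$ such that $\chi_k\ge\delta$ for all large $k$ with $\Phi_k\in[\Phi',\Phi'']$.

There are arbitrarily large $i<j$ with $\Phi_i<\Phi'$, $\Phi_j>\Phi''$, and $\Phi_k\in[\Phi',\Phi'']$ for $i<k<j$. With $A:=\sum_{i<k<j}\alpha_k$, inequalities (7) and (9) give
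$$\Phi''-\Phi'\le-\kappa\delta A+C\epsilon(2+A).$$
This is impossible when $C\epsilon<\min\{\kappa\delta,(\Phi''-\Phi')/2\}$. Hence $\{\Phi_k\}$ converges.

In both cases, let $j=j(i)$ be the first index with $\sum_{k=i}^j\alpha_k\ge1$. This sum is at most $2$. As $i\to\infty$, (9) gives $\sum_{k=i}^j\alpha_k\|e_k\|\to0$, and then (7) gives $\sum_{k=i}^j\alpha_k\chi_k\to0$. It follows that $\min_{i\le k\le j}\chi_k\to0$ and
$$\sum_{k=i}^j\|x_{k+1}-x_k\|\le\Big(2\sum_{k=i}^j\alpha_k\chi_k\Big)^{1/2}+\zeta^{-1}\sum_{k=i}^j\alpha_k\|e_k\|\to0.$$
Since $\mathcal K$ is Lipschitz, Lemma 3 yields $\mathcal K(x_i)\to0$ and then $\chi_i\to0$. In particular $c_k\to0$, so convergence of $\{\Phi_k\}$ and $\tau_*>0$ imply convergence of $\{f_k\}$. ∎

### 4.3 Convergence Guarantees

Assumption 2 implies $\mathbb EM_k\le\sqrt{S_k}$. The next lemma, a version of Jeulin's lemma [13], turns this into an almost-sure statement with no logarithmic loss.

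**Lemma 7.** *Under Assumption 2, if a deterministic sequence $a_k\ge0$ has $\sum a_k/\sqrt{S_k}=\infty$, then $\sum a_k/M_k=\infty$ almost surely.*

*Proof.* Otherwise the event $\mathcal A:=\{\sum a_k/M_k\le B\}$ has positive probability for some finite $B$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal A)^2\le\mathbb E[\mathbf 1_{\mathcal A}/M_k]\,\mathbb EM_k$. Therefore
$$B\ge\sum_ka_k\,\mathbb E[\mathbf 1_{\mathcal A}/M_k]\ge\mathbb P(\mathcal A)^2\sum_ka_k/\sqrt{S_k}=\infty,$$
a contradiction. ∎

Our first theorem bounds the weighted sums studied in [7].

**Theorem 1.** *(a) Suppose that Assumptions 1 and 3 hold, and let $\tau_{\min}>0$. In every run with $\tau_K\ge\tau_{\min}$, even if $\{\beta_k\}$ depends on the run,*
$$\sum_{k=1}^K\beta_k\chi_k\le C\Big(1+\sum_{k=1}^K\beta_k\|e_k\|^2\Big).$$

*(b) Suppose that Assumptions 1–4 hold and $f$ is bounded on $\mathcal X$. Suppose also that all iterates are $r$-regular and $\alpha_k\le\kappa_\alpha\alpha_k^{\min}$, for constants $r$ and $\kappa_\alpha$. Then*
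$$\mathbb E\sum_{k=1}^K\beta_k\chi_k\le C\Big(\sqrt{S_K}+\sum_{k=1}^K\beta_k\rho_k\Big).$$

*Proof.* (a) For $k\le K$, (3), (4), and Lemma 1(b) give $\beta_k\chi_k\le C\alpha_k\Delta l_k+C\beta_k\|e_k\|^2$. Sum the inequality of Lemma 4 and use $\alpha_k\le C\beta_k$.

(b) By Lemma 2(a), the algorithm does not terminate. Divide (7) by $\tau_k$ and use (3) to get
$$\beta_k\chi_k/C\le(\Phi_k-\Phi_{k+1})/\tau_k+C\beta_k\|e_k\|^2.$$
Since $0\le\Phi_k\le C$ and $1/\tau_k$ is nondecreasing, summation by parts and (8) give
$$\sum_{k\le K}(\Phi_k-\Phi_{k+1})/\tau_k\le C/\tau_K\le CM_K.$$
Taking expectations completes the proof. ∎

Part (a) implies the main theorem of [7]. Under that theorem's hypotheses, $\tau_k\ge\tau_{\min}$ on $\mathcal E$ and $\mathbb E[\|e_k\|^2\mid\mathcal E]\le\rho_k$. For eventually constant $\beta_k=\beta$, the limit superior of the conditional expected average of $\chi_k$ is therefore at most $C\limsup\rho_k=O(\beta^2)$. In the diminishing case, the right-hand side in (a) has bounded conditional expectation. Lemma 9(a) below shows that the linear dependence on $\rho_k$ cannot be improved.

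We turn to almost-sure convergence. Let $\mathcal B$ be the event that $\{x_k\}$ and $\{\alpha_k/\alpha_k^{\min}\}$ are bounded. A user can enforce the second requirement, and by (3) it is automatic when $\inf_k\tau_k>0$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. Then $\chi_k\to0$, $\{f_k\}$ converges, and every cluster point of $\{x_k\}$ is a KKT point*

*(a) almost surely on $\mathcal R$, if (D) and (S) hold;*

*(b) almost surely on $\mathcal R\cap\mathcal B$, if (D), (S′), and the Sard property hold.*

*Proof.* In this proof $C$ may depend on the run. On $\mathcal R$, (8) gives $\tau_k\ge1/(CM_k)$ for all $k$. By (3), (D), and Lemma 7, $\sum\alpha_k=\infty$ almost surely on $\mathcal R$.

(a) Condition (S) gives $\sum\beta_k\|e_k\|^2<\infty$ almost surely. Since $\alpha_k\le C\beta_k$, Lemma 6(i) applies.

(b) By (S′), the martingale $N_l:=\sum_{k\le l}\beta_k(\|e_k\|-\mathbb E_k\|e_k\|)$ is bounded in $L^2$, so it converges almost surely. On $\mathcal B$ one has $\beta_k\tau_k/C\le\alpha_k\le C\beta_k\tau_k$. As $\{\tau_k\}$ is nonincreasing, Abel's inequality gives
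$$\sum_{k=i}^j\alpha_k\|e_k\|\le C\sum_{k=i}^j\tau_k\beta_k\|e_k\|\le C\sup_{l\ge i}|N_l-N_{i-1}|+C\Big(\sup_{k\ge i}\sqrt{\rho_k}\Big)\sum_{k=i}^j\alpha_k.$$
Both suprema tend to zero. Thus the errors are negligible, and Lemma 6(ii) applies. ∎

For example, with $\beta_k\propto1/(\sqrt k\log(k+2))$, part (b) applies whenever $\rho_k\to0$, however slowly.

### 4.4 Necessity of the Conditions

Fix $\{\beta_k\}$ and $\{\rho_k\}$. An *instance* consists of a problem, the remaining inputs, a step size selection, and gradient estimators that together satisfy Assumptions 1–4. In Lemmas 8–10, $\{\rho_k\}$ is nonincreasing with $\rho_1\le1$.

All of our instances have unbiased estimators and
$$c(x)=[x]_1-1,\qquad H_k=I,\qquad\mu_k=\tau_0=\xi_0=1,\qquad\alpha_k=\alpha_k^{\min}.$$
Since $c$ is affine, any $\Gamma>0$ is valid. We take $\Gamma\ge4$, so that $\alpha_k\le\beta_k\tau_k/2$. All iterates will have $[x_k]_1\in[1,2]$ and hence be $1$-regular.

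The first lemma shows that, without (D), the merit parameter can fall fast enough to stall the algorithm.

**Lemma 8.** *If (D) fails, there is an instance with $n=1$, $f=0$, and bounded iterates in which $\inf_k\chi_k>0$ almost surely.*

*Proof.* Let $\mathcal X=(0,3)$ and $x_1=2$. Then $d_k=v_k=-c_k$, $\Delta_k=c_k$, and $c_{k+1}=(1-\alpha_k)c_k>0$.

Let the $e_k$ be independent, equal to each of $\pm\sqrt{S_k/2}$ with probability $\rho_k/S_k\le\frac12$, and zero otherwise. Their variances are $\rho_k$. A negative $e_j$ forces $\tau_j\le\tau_j^{\rm trial}\le\sqrt{2/S_j}$.

With $S_0=1$, one has $1-\rho_i/S_i=S_{i-1}/S_i$. Hence the last negative error up to time $k$ occurs at $j$ with probability $\rho_j/S_k$, and none occurs with probability $1/S_k$. Therefore
$$\mathbb E\tau_k\le\frac1{S_k}\Big(1+\sum_{j\le k}\rho_j\sqrt{2/S_j}\Big)\le\frac{1+2\sqrt2(\sqrt{S_k}-1)}{S_k}\le\frac3{\sqrt{S_k}}.\tag{10}$$
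As (D) fails, $\sum\alpha_k<\infty$ almost surely. Thus $\chi_k\ge c_k\ge\prod_j(1-\alpha_j)>0$. ∎

Bound (10) holds whether or not (D) does. When $\sum\rho_k=\infty$, it shows that $\tau_k\to0$ almost surely. Theorem 2 therefore covers instances in which $\mathcal E$ has probability zero.

In the remaining instances, the first coordinate starts and stays at $1$. Then $v_k=0$, and (5) with $s=0$ gives $-g_k^Td_k\ge\|d_k\|^2$. It follows that $\tau_k=\xi_k=1$ and $\alpha_k=a\beta_k$, where $a:=2(1-\eta)/(L+\Gamma)$. The other coordinates obey
$$[x_{k+1}]_i=(1-\alpha_k)[x_k]_i+\alpha_k\big([x_k]_i-[g_k]_i\big)_+.\tag{11}$$

The next lemma addresses (S′). Part (b) uses rare large errors, a device known from the unconstrained setting; see, e.g., [14].

**Lemma 9.** *There are instances with $n=2$, quadratic $f$, and uniformly bounded iterates in which, respectively,*

*(a) $\mathbb E\chi_k\ge\rho_k/4$ for all $k$;*

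*(b) $\chi_k\not\to0$ almost surely, provided $\sum\beta_k^2\rho_k=\infty$.*

*Proof.* Let $t$ be the second coordinate, $f=t^2/2$, and $\mathcal X=(0,3)\times(-1,3)$. Place the error in the coordinate $t$. Then $\chi_k=t_k^2$ and $t_{k+1}=(1-\alpha_k)t_k+\alpha_k(-e_k)_+$. Start from $t_1=\frac12$.

(a) Let $e_k=\pm\sqrt{\rho_k}$ with independent fair signs. By induction, $t_k\le1$ and $\mathbb Et_k\ge\sqrt{\rho_k}/2$. Jensen's inequality gives the claim.

(b) Take independent variables equal to each of $\pm1/\beta_k$ with probability $\beta_k^2\rho_k/2$, and zero otherwise. Let $e_k$ be the $k$th variable if $t_k\le1$, and zero if $t_k>1$. Then $t_k\le2$ for all $k$. By the Borel–Cantelli lemma, infinitely many of the variables are negative almost surely. At each such index, either $t_k>1$ or $t_{k+1}\ge a$. ∎

It remains to show that (S) is necessary. For the unconstrained stochastic gradient method with unbiased estimates of bounded variance, $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$ suffice [4], so the construction must exploit a bound. We use one to convert symmetric noise into steady uphill motion, in the manner of a Brownian ratchet [18].

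**Lemma 10.** *If (S) fails, there is an instance with $n=3$ and $\|e_k\|^2\le\rho_k$ in which $\limsup\chi_k\ge\frac14$ with probability at least $\frac12$.*

*Proof.* Call the second and third coordinates $s$ and $t$. The objective will be
$$f=F(s)+\tfrac12t^2+\nu V(s,t),\qquad\mathcal X=(0,3)\times(-1,\infty)\times(-1,2).$$
The noise will hold $t$ near a level at which $V$ pushes $s$ forward. The function $F$ will consist of long gentle ascents separated by steep descents.

*The coupling term.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(1,4)$ and equals $1$ on $[2,3]$. Set
$$V(s,t):=\sum_{i\ge1}16^{-i}\psi(4^it)\sin\big(2\pi4^i(s+t)\big).$$
The terms live on the disjoint strips $4^{-i}<t<4^{1-i}$. Uniformly in $i$, their values, gradients, and Hessians are $O(t^2)$, $O(t)$, and $O(1)$. Hence $V$ is bounded and continuously differentiable. Its gradient is $\Lambda$-Lipschitz for some $\Lambda\ge1$, and $\|\nabla V(s,t)\|\le\Lambda|t|$.

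Given $s$ and $\delta\in(0,1]$, choose $i$ with $\delta/48<4^{-i}\le\delta/12$. Let $t^*(s,\delta)$ be the least $t\in[2\cdot4^{-i},3\cdot4^{-i}]$ with $\cos(2\pi4^i(s+t))=-1$. Then
$$0<t^*\le\delta/4,\qquad-\partial_sV(s,t^*)=2\pi4^{-i}\ge\delta/8.\tag{12}$$
Set $T:=64\Lambda$, $\nu:=1/(10T^2\Lambda)$, and $L:=3+\max|\psi'|$. Take $\Gamma$ large enough that $a\le1/(4T^2)$.

*The noise.* Since (S) fails, $\sum\alpha_k=\infty$. Split the indices into consecutive blocks $I_j=\{k_j,\dots,k_{j+1}-1\}$ with $T\le\sum_{k\in I_j}\alpha_k\le2T$. Put
$$\delta_j:=\min_{k\in I_j}\sqrt{\rho_k},\qquad\Sigma_j:=\delta_1+\dots+\delta_j,\qquad\Sigma_0:=0.$$
By monotonicity, $\sum_{k\in I_{j+1}}\alpha_k\rho_k\le2T\delta_j^2$. Hence $\sum\delta_j^2=\infty$ and $\Sigma_j\to\infty$.

Let $\varepsilon_k$ be independent fair signs. For $k\in I_j$, set $e_k:=(0,0,-2\varepsilon_kt_j^*)$, where $t_j^*:=t^*(s_{k_j},\delta_j)$. These errors are conditionally symmetric and satisfy $\|e_k\|^2\le\rho_k$.

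Separately on each block, define $N_{k_j}=0$ and $N_{k+1}=(1-\alpha_k)N_k+\alpha_k\varepsilon_k$. Since $\alpha_k\le a\le1$, induction gives $|N_k|\le1$ and $\mathbb EN_k^2\le a$. The variables
$$Q_j:=\sum_{k\in I_j}\alpha_k|N_k|$$
are therefore independent, lie in $[0,2T]$, and have mean at most $2T\sqrt a\le1$.

As $\sum\delta_j^2/\Sigma_j^2<\infty$, Kolmogorov's strong law gives $\limsup_l\Sigma_l^{-1}\sum_{j\le l}\delta_jQ_j\le1$ almost surely. So, for some constant $B\ge0$, the event
$$\sum_{j\le l}\delta_jQ_j\le2\Sigma_l+B\quad\text{for all }l\tag{13}$$
has probability at least $\frac12$. This event depends only on the signs. We start from $s_1:=\nu\Lambda(B+4+4T)$ and $t_1:=0$.

*The function $F$.* Let $\bar s_j:=2\nu\Lambda\Sigma_j$. Let $\vartheta$ interpolate the values $\vartheta(\bar s_{j-1})=\nu\delta_j/32$ linearly, and be constant on $(-\infty,0]$. Then $\vartheta$ is positive, nonincreasing, $1$-Lipschitz, and at most $\frac1{32}$. Its integral over $[\bar s_{j-1},\bar s_j]$ is at least $\nu^2\Lambda\delta_j^2/32$, so $\int_0^\infty\vartheta=\infty$.

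Define $p_i$ by $\int_0^{p_i}\vartheta=i\int\psi$, so that $p_{i+1}-p_i\ge32$, and set
$$F(s):=\int_0^s\Big(\vartheta(u)-\sum_{i\ge1}\psi(u-p_i)\Big)\,du.$$
On $[0,\infty)$ one has $0\le F\le2\int\psi$. Also, $|F'|\le1$, $F'\le\vartheta$, and $F'$ is $(1+\max|\psi'|)$-Lipschitz. Thus $f$ has the properties required in Assumption 1, with the chosen $L$.

*The motion of $t$.* For $k\in I_j$, (11) gives
$$t_{k+1}=(1-\alpha_k)t_k+\alpha_k\big((1+\varepsilon_k)t_j^*+b_k\big),\qquad|b_k|\le\nu\Lambda t_k.$$
Since $\nu\Lambda\le\frac14$ and $t_j^*\le\delta_j/4$, it follows that $t_{k+1}-\delta_j\le(1-\frac34\alpha_k)(t_k-\delta_j)$.

Let $\bar t_j:=\max\{\delta_j,t_{k_j}\}$. Then $t_k\le\bar t_j$ on $I_j$, and $\bar t_{j+1}\le\frac12(\bar t_j+\delta_j)$ because $e^{-3T/4}\le\frac12$. Consequently $\bar t_j\le1$, so the iterates stay in $\mathcal X$, and
$$\sum_j(\bar t_j-\delta_j)\le2\sum_j(\bar t_j-\bar t_{j+1})\le2.\tag{14}$$
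On block $j$, the difference $W_k:=t_k-t_j^*(1+N_k)$ satisfies $W_{k+1}=(1-\alpha_k)W_k+\alpha_kb_k$ and $|W_{k_j}|\le\bar t_j$. Summing $\alpha_k|W_k|\le|W_k|-|W_{k+1}|+\alpha_k|b_k|$ yields
$$\sum_{k\in I_j}\alpha_k|t_k-t_j^*|\le\delta_jQ_j+(1+2T\nu\Lambda)\bar t_j.\tag{15}$$

*The motion of $s$.* For $k\in I_j$, define $\pi_k$ by
$$s_{k+1}-s_k=\pi_k-\alpha_k\nu\big(\partial_sV(s_k,t_k)+\delta_j/32\big).$$
The last term has magnitude at most $2\nu\Lambda\bar t_j\alpha_k$. If $s_k\ge\bar s_{j-1}$, then $F'(s_k)\le\nu\delta_j/32$, and (11) gives $\pi_k\ge0$.

We show by induction that, on the event (13),
$$s_{k_j}\ge\bar s_{j-1}+4T\nu\Lambda.\tag{16}$$
This holds for $j=1$. Suppose that it holds for all $j\le l$. In each of these blocks, induction on $k$ gives $s_k\ge\bar s_{j-1}$ and $\pi_k\ge0$. With $P_j:=\sum_{k\in I_j}\pi_k$, it follows that $|s_k-s_{k_j}|\le P_j+4T\nu\Lambda\bar t_j$ on $I_j$.

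Compare $\partial_sV(s_k,t_k)$ with $\partial_sV(s_{k_j},t_j^*)$, and use (12) and (15):
$$\begin{aligned}s_{k_{j+1}}-s_{k_j}&\ge P_j+\nu\Big[\tfrac3{32}T\delta_j-2T\Lambda(P_j+4T\nu\Lambda\bar t_j)-\Lambda\delta_jQ_j-\Lambda(1+2T\nu\Lambda)\bar t_j\Big]\\&\ge\nu\Lambda\,(6\delta_j-\delta_jQ_j-2\bar t_j).\end{aligned}$$
The second line uses $T=64\Lambda$, $2T\nu\Lambda\le1$, and $(8T^2+2T)\nu\Lambda\le1$. Summing over $j\le l$ and applying (13) and (14),
$$s_{k_{l+1}}\ge s_1+\nu\Lambda(2\Sigma_l-B-4)=\bar s_l+4T\nu\Lambda.$$
This proves (16), so $s_k\to\infty$ on the event (13).

Finally, $|s_{k+1}-s_k|\le2a<1$, so $\{s_k\}$ visits $[p_i+2,p_i+3]$ for every large $i$. At such a visit, the $s$-component of $d_k^{\rm true}$ is $-\partial_sf\ge1-\frac1{32}-\nu\Lambda\ge\frac12$. Hence $\chi_k\ge\frac14$ infinitely often. ∎

We can now state the main theorem.

**Theorem 3.** *Let $\{\beta_k\}\subset(0,1]$ be arbitrary, and let $\{\rho_k\}$ be positive and nonincreasing.*

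*(a) One has $\chi_k\to0$ almost surely on $\mathcal R$ in every instance if and only if (D) and (S) hold.*

*(b) One has $\chi_k\to0$ almost surely on $\mathcal R\cap\mathcal B$ in every instance with the Sard property if and only if (D) and (S′) hold.*

*Both equivalences remain true if instances are restricted to have unbiased estimators, $n\le3$, one affine equality constraint, $H_k=I$, and $\alpha_k=\alpha_k^{\min}$.*

*Proof.* Sufficiency is Theorem 2. For necessity, divide $\{\rho_k\}$ by $\max\{1,\rho_1\}$. This changes none of the three conditions and only strengthens Assumption 2.

Part (a) now follows from Lemmas 8 and 10. The instances in Lemmas 8 and 9 have polynomial data, and all their runs lie in $\mathcal R\cap\mathcal B$. Lemma 8 shows that (D) is necessary in (b). Lemma 9(a) and bounded convergence show that $\rho_k\to0$ is necessary. Lemma 9(b) does the same for $\sum\beta_k^2\rho_k<\infty$. ∎

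### 4.5 Non-vanishing Variance

Theorem 3 rules out a constant variance under Assumption 3. We close by showing that this restriction disappears if the upper bound on $H_k$ is dropped. The proof adapts the Moreau envelope argument of Davis and Drusvyatskiy [8] to linearized constraints and to a merit parameter that may vanish.

**Theorem 4.** *Suppose that Assumptions 1, 2, and 4 hold with $\rho_k=\rho$, and that $\mathbb E_ke_k=0$. Run the algorithm with $\alpha_k=\alpha_k^{\min}$ and*
$$H_k=h_kI,\qquad h_k=\sqrt k\,(\log(k+2))^{2/3},\qquad\beta_k=\beta\,(\log(k+2))^{-1/3},$$
*where $\beta\in(0,1]$ gives $\alpha_k^{\min}\le1$. Then, almost surely on $\mathcal R$, $c_k\to0$ and every cluster point of $\{x_k\}$ in $\mathcal X$ is a KKT point.*

*Proof.* It suffices to fix a rational $r>0$ and consider runs whose iterates are eventually $r$-regular. Statements below hold almost surely on these runs, inequalities hold for large $k$, and $C$ may depend on the run. Lemma 1 applies with $\zeta=1$. Put $\gamma_k:=\alpha_k/h_k$.

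*Feasibility and step sizes.* Since $\sum h_k^{-2}<\infty$, one has $\sum\|g_k\|^2/h_k^2<\infty$. In particular $\|g_k\|/h_k\to0$. The direction $d_k$ is the projection of $-g_k/h_k$ onto a convex set containing $v_k$. Together with Lemma 2, this gives
$$\|d_k\|\le\|v_k\|+\|g_k\|/h_k,\qquad1/\tau_k^{\rm trial}\le C(\|g_k\|+h_k\|c_k\|).\tag{17}$$
Thus $\tau_k\ge1/(Ch_k)$, and (3) gives $k\alpha_k\to\infty$ and $\alpha_k\to0$. By Lemma 2(a) and (17), there is $\kappa'>0$ with
$$\|c_{k+1}\|\le\|c_k\|-\alpha_k\Delta_k+\tfrac\Gamma2\alpha_k^2\|d_k\|^2\le(1-2\kappa'\alpha_k)\|c_k\|+\alpha_k\|g_k\|^2/h_k^2.$$
Hence $\sum\alpha_k\|c_k\|<\infty$ and $c_k\to0$. Since $h_{k+1}/h_k=1+O(1/k)\le1+\kappa'\alpha_k$, also
$$h_{k+1}\|c_{k+1}\|\le(1-\kappa'\alpha_k)h_k\|c_k\|+2\alpha_k\|g_k\|.$$
By induction, $h_k\|c_k\|\le CM_k$. Now (17) gives $\tau_k\ge1/(CM_k)$, and Lemma 7 with $a_k=\beta_k/h_k$ gives $\sum\gamma_k=\infty$.

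*The envelope.* Let $Y':=\frac8r(\kappa_{\nabla f}+\sqrt\rho)$ and $\lambda:=L+Y'\Gamma+2$. Define
$$\Psi(x):=\min_{p\in\overline{\mathcal X}\cap\mathbb R^n_{\ge0}}\Big\{f(p)+Y'\|c(p)\|+\tfrac\lambda2\|p-x\|^2\Big\}.$$
The function $f+Y'\|c\|$ is $(L+Y'\Gamma)$-weakly convex and Lipschitz on this set. So the minimizer $p(x)$ is unique and Lipschitz in $x$, and $\|p_k-x_k\|$ is bounded by a deterministic constant, where $p_k:=p(x_k)$. The quantity
$$b_k:=\|c(p_k)\|+\tfrac\Gamma2\|p_k-x_k\|^2$$
is likewise bounded, and it is known before $g_k$ is drawn.

Eventually $\|J_kv_k\|\le r/2$ and $\|d_k\|\le1$. Lemma 2(b) and (17) then bound the multiplier of (2) by $\|y_k\|\le\frac8r(\|g_k\|+h_k\|v_k\|)$. Taylor's theorem gives $\|J_k(p_k-x_k-d_k)\|\le b_k+\|c_k\|$. Taking $s=p_k-x_k$ in (5), we obtain
$$\begin{aligned}h_kd_k^T(x_k-p_k)&\le g_k^T(p_k-x_k)-g_k^Td_k-h_k\|d_k\|^2+\|y_k\|(b_k+\|c_k\|)\\&\le Z_k+\|g_k\|^2/h_k+Ch_k\|c_k\|,\end{aligned}$$
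where $Z_k:=g_k^T(p_k-x_k)+\frac8r\|g_k\|b_k$. Using $p_k$ as a candidate in $\Psi(x_{k+1})$ gives
$$\Psi(x_{k+1})\le\Psi(x_k)+\lambda\gamma_kZ_k+C\big(\alpha_k\|c_k\|+\|g_k\|^2/h_k^2\big).\tag{18}$$
The last term is summable. By unbiasedness, and by using $x_k$ as a candidate in $\Psi(x_k)$,
$$\mathbb E_kZ_k\le f(p_k)-f_k+\tfrac L2\|p_k-x_k\|^2+Y'b_k\le Y'\|c_k\|-\|p_k-x_k\|^2.\tag{19}$$

*Passing to the limit.* The martingale $\sum(\beta_k/h_k)(Z_k-\mathbb E_kZ_k)$ is bounded in $L^2$, so it converges. The ratio $\alpha_k/\beta_k$ depends on $g_k$, but it is positive and nonincreasing. Abel's test therefore shows that $\sum\gamma_k(Z_k-\mathbb E_kZ_k)$ converges. By (18), (19), and $\Psi\ge f_{\inf}$,
$$\sum_k\gamma_k\|p_k-x_k\|^2<\infty.$$
The same martingale argument applies to $\|g_k\|-\mathbb E_k\|g_k\|$. With (17), it gives
$$\sum_{k=i}^j\|x_{k+1}-x_k\|\le o(1)+C\sum_{k=i}^j\gamma_k\quad\text{as }i\to\infty,\text{ uniformly in }j.$$
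Fix $\epsilon>0$. For large $i$, choose $j$ with $\sum_{k=i}^j\gamma_k\in[\epsilon,2\epsilon]$. Then $\min_{i\le k\le j}\|p_k-x_k\|\to0$, and Lipschitz continuity of $p$ gives $\limsup_i\|p_i-x_i\|\le C\epsilon$. Hence $p_k-x_k\to0$.

A cluster point $x_*\in\mathcal X$ thus has $c(x_*)=0$ and $p(x_*)=x_*$. Since $\mathcal X$ is open, the first-order condition for the problem defining $\Psi(x_*)$ gives $y$ with $\|y\|\le Y'$ and $\min\{x_*,\nabla f(x_*)+J(x_*)^Ty\}=0$. ∎

## 5 Conclusion

We have characterized the step size sequences and nonincreasing variance bounds for which the stochastic SQP algorithm of [7] converges almost surely on regular runs. Condition (D) says exactly when noise cannot stall the algorithm through the merit parameter. Conditions (S) and (S′) say exactly when, for the two classes considered, noise cannot keep driving the iterates away from stationarity.

Two cases remain open. The necessity results assume that $\{\rho_k\}$ is nonincreasing, although the sufficiency results do not. Also, the iterates in Lemma 10 are unbounded, as Assumption 1 permits, and we have not determined the exact criterion for bounded runs on problems without the Sard property.

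## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199, 2023.
2. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
3. A. S. Berahas, F. E. Curtis, D. P. Robinson, and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM J. Optim.*, 31(2), 2021.
4. D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3), 2000.
5. F. E. Curtis, X. Jiang, and Q. Wang. Almost-sure convergence of iterates and multipliers in stochastic sequential quadratic optimization. arXiv:2308.03687, 2023.
6. F. E. Curtis, X. Qu, and D. P. Robinson. A stochastic proximal-gradient method for regularized generally constrained continuous optimization. arXiv:2610.35752, 2026.
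7. F. E. Curtis, D. P. Robinson, and B. Zhou. Sequential quadratic optimization for stochastic optimization with deterministic nonlinear inequality and equality constraints. arXiv:2302.14790, 2023.
8. D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1), 2019.
9. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20, 2020.
10. Y. Fang, J. Kim, S. Na, J. Demmel, and J. Lavaei. A trust-region interior-point stochastic sequential quadratic programming method. arXiv:2603.10230, 2026.
11. Y. Gao, M. K. Ng, M. W. Mahoney, and S. Na. Online inference of constrained optimization: Primal-dual optimality and sequential quadratic programming. arXiv:2512.08948, 2025.
12. S. Gratton and Ph. L. Toint. An objective-function-free algorithm for nonconvex stochastic optimization with deterministic equality and inequality constraints. arXiv:2603.29685, 2026.
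13. T. Jeulin. Sur la convergence absolue de certaines intégrales. *Séminaire de Probabilités XVI*, 1982.
14. R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds. arXiv:2504.12601, 2025.
15. Z. Lu, S. Mei, and Y. Xiao. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. arXiv:2409.09906, 2024.
16. S. Na, M. Anitescu, and M. Kolar. Inequality constrained stochastic nonlinear optimization via active-set sequential quadratic programming. *Math. Program.*, 202, 2023.
17. M. J. O'Neill and A. Tang. Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351, 2026.
18. P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 361, 2002.
19. S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13(4), 1976.
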